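# Approximating Semialgebraic Cones by Few Second-Order Cones

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine which convex semialgebraic cones can be approximated to accuracy $\epsilon$ by few second-order-cone constraints, when the dimensions of the constraints and the number of auxiliary variables are unrestricted. For each such cone there is a $c>0$ for which the least number of constraints is, for all small $\epsilon$, either at most $\exp((\ln(1/\epsilon))^{1-c})$ or at least $\epsilon^{-c}$. The first case occurs exactly when the cone and all semialgebraic limits of its linear images share one property of the second-order cone: each complementary pair can be separated, semialgebraically, by a subspace that either member of the pair determines up to finitely many choices. The lower bound also applies to polyhedral approximations and to affine monotone complementarity reformulations. The criterion holds more generally for nested pairs of cones. We exhibit a nested pair for which the number of constraints grows faster than every power of $\ln(1/\epsilon)$ and more slowly than every power of $1/\epsilon$.

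## 1 Introduction

Let $\mathcal K^n=\{(z_1,z_2)\in\Re\times\Re^{n-1}:\|z_2\|\le z_1\}$ denote the second-order cone (SOC). Fukushima, Luo and Tseng [13] developed smoothing functions for complementarity problems over products

$$\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}.\tag{1.1}$$

A problem over another cone comes within reach of this theory when that cone can be modeled accurately by such a product. We ask for which cones this can be done with $m$ small. The number $m$ determines the rank of the associated Jordan algebra up to a factor of two, whatever the dimensions $n_i$ are.

A *nested pair* $P=(K,K')$ consists of closed convex semialgebraic cones $K\subseteq K'\subseteq\Re^n$. The main case is that of a single cone, $K'=K$. Let $m_P(\epsilon)$ be the least $m\ge1$ for which some set

$$\mathcal C=\{x:\ F(x,z,\zeta)=0\text{ for some }z\in\mathcal K\text{ and some }\zeta\},$$

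with $F$ affine and $\mathcal K$ as in (1.1), satisfies

$$K\cap\mathbb B\ \subseteq\ \mathcal C\ \subseteq\ K'+\epsilon\mathbb B.\tag{1.2}$$

Here $\mathbb B$ is the unit ball.

Most earlier work concerns exact descriptions. Scheiderer [19] showed that closed convex semialgebraic sets in the plane have them. Fawzi [11] showed that the cone $\mathcal S^3$ of $3\times3$ positive semidefinite matrices does not, and Averkov [1] and Saunderson [18] extended his obstruction. As for approximation, Ben-Tal and Nemirovski [2] approximated $\mathcal K^n$ with $O(n\ln(1/\epsilon))$ linear inequalities. Lower bounds for approximating semidefinite constraints were proved in [5, 12, 20], in a regime where the dimension grows. These results do not give the growth of $m_P(\epsilon)$ for a general fixed cone.

In this paper we show that this growth is governed by the complementarity set

$$Z_P=\{(x,y):\ x\in K,\ y\in (K')^*,\ \langle x,y\rangle=0\}.$$

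We call $P$ *finitely separated* if there is a semialgebraic map $W$ from $Z_P$ to the orthogonal projectors on $\Re^n$ such that

$$W(x,y)x=x,\qquad W(x,y)y=0,$$

and $W$ takes only finitely many values when $x$ is fixed, and also when $y$ is fixed.

The model for this definition is the proof of [13, Proposition 2.1], which shows that two nonzero complementary vectors in $\mathcal K^n$ determine each other's direction. For $\mathcal K^n$ we may therefore project onto $\Re x$ when $y\neq0$, and take $W=I$ when $y=0$.

The property must also survive magnification. Let $d(K,L)$ be the Hausdorff distance between $K\cap\mathbb B$ and $L\cap\mathbb B$. A nested pair $(L,L')$ is a *limit* of $P$ if

$$\inf\{d(gK,L)+d(gK',L'):\ g\text{ invertible}\}=0.$$

Such limits go back to Benzécri [3]. We allow them to contain lines or to have empty interior. Note that $P$ is a limit of itself.

**Theorem 1.1** *For every nested pair $P$ there is a $c>0$ such that the following hold for all sufficiently small $\epsilon>0$.*

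(a) *If every limit of $P$ is finitely separated, then $m_P(\epsilon)\le\exp\big((\ln(1/\epsilon))^{1-c}\big)$.*

(b) *Otherwise, $m_P(\epsilon)\ge\epsilon^{-c}$.*

In view of [2], one might expect a polylogarithmic bound in (a). For nested pairs this is false.

**Theorem 1.2** *There are a nested pair $P$ in $\Re^{12}$ and a $c>0$ such that, for all sufficiently small $\epsilon>0$,*

$$\exp\big(c\sqrt{\ln(1/\epsilon)}\big)\le m_P(\epsilon)\le\exp\big((\ln(1/\epsilon))^{1-c}\big).$$

Since $\mathcal K^1=\Re_+$, the lower bounds apply to linear programming formulations. The upper bounds use cones of large dimension, so they do not yield small linear programs. We do not know whether the growth in Theorem 1.2 occurs with $K'=K$.

Section 2 translates the problem into one about kernels, and Section 3 gives a differential test for finite separation. Part (b) of Theorem 1.1 is proved in Section 4, part (a) in Sections 5 and 6, and Theorem 1.2 in Section 7.

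Throughout, $\ell=\ln(1/\epsilon)$, and $c,C$ are positive constants independent of $\epsilon$ that may change from line to line. A *Nash* map is one that is analytic and semialgebraic. We use the basic facts of semialgebraic geometry from [4]: cell decomposition, uniform bounds on the number of components of fibers, power-law growth in one variable, and the transfer principle. A *rectangle* is a product set $A\times B$, and $1_E$ is the indicator function of $E$.

## 2 Kernels Associated with SOC Approximations

A *kernel* is a real function $M$ on a product $U\times V$. Let $\operatorname{soc}(M)$ be the least $m$ such that

$$M(u,v)=\sum_{k=1}^m\langle a_k(u),b_k(v)\rangle,\qquad a_k(u),\,b_k(v)\in\mathcal K^{n_k}.\tag{2.1}$$

This quantity is subadditive. It does not increase when $M$ is multiplied by the indicator of a rectangle.

We write $\gamma(M)\le t$ if $M(u,v)=\langle a(u),b(v)\rangle$ in some Euclidean space, with $\sup\|a\|\sup\|b\|\le t$. Such bounds add under sums and multiply under pointwise products. Scaling so that $\|a\|,\|b\|\le\sqrt t$ and prefixing the coordinate $\sqrt t$ shows that

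$$\gamma(M)\le t\quad\Longrightarrow\quad\operatorname{soc}(t+M)\le1.\tag{2.2}$$

Following [15], a set is *blocky* if it has the form $\{(u,v):\phi(u)=\psi(v)\}$ for some labelings $\phi,\psi$. The rectangles on which the common label is constant are its *blocks*. An intersection of blocky sets is blocky. If $U,V$ are finite and $E$ is blocky, then $\gamma(1_E)\le1$.

For a nested pair $P$, let $U$ and $V$ be the sets of unit vectors in $K$ and $(K')^*$. Put $S(x,y)=\langle x,y\rangle$ on $U\times V$ and $r_P(\epsilon)=\operatorname{soc}(S+\epsilon)$. The first lemma is a version of the factorization theorems of [14, 21].

**Lemma 2.1** $|m_P(\epsilon)-r_P(\epsilon)|\le1$.

**Proof.** Suppose $\mathcal C$ satisfies (1.2). Replace $\mathcal K$ by its smallest face containing all feasible $z$. This face is again a product of at most $m$ SOCs, and the system is now strictly feasible. For $y\in V$, the function $\langle x,y\rangle+\epsilon$ is nonnegative on $\mathcal C$. By conic duality it equals $\langle z,b(y)\rangle+\beta(y)$ at all feasible points, for some $b(y)\in\mathcal K$ and $\beta(y)\ge0$. Choosing a feasible $z$ for each $x\in U$ gives (2.1) with $m+1$ terms.

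Conversely, let $S+\epsilon=\langle a(x),b(y)\rangle$ with $a(x),b(y)\in\mathcal K$. Let $\mathcal C$ consist of those $x$ for which some $z\in\mathcal K$ and $z_0\ge0$ satisfy

$$\langle x,y\rangle+\epsilon=\langle z,b(y)\rangle+z_0\qquad\forall y\in V.$$

These equations define an affine subspace. The set $\mathcal C$ is convex and contains $U\cup\{0\}$. Its points satisfy $\langle x,y\rangle\ge-\epsilon$ for all $y\in V$, so they are within $\epsilon$ of $K'$. □

Both of our lower bounds use the rectangle method of communication complexity [17]. The next lemma makes it available for cones of any dimension. The rescaling in its proof is in the spirit of [7].

**Lemma 2.2** *There is a constant $C$, depending only on $n$, with the following property. Let $\epsilon\le1/3$, $m=r_P(\epsilon)$ and $s\ge Cm\ell\epsilon$. For every Borel probability measure $\nu$ on $\{S\ge s\}$, there are Borel sets $A\subseteq U$, $B\subseteq V$ with*

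$$\nu(A\times B)\ge\frac1{Cm\ell^3},\qquad S\ge\frac{s}{Cm\ell}\ \text{ on }A\times B.$$

**Proof.** Round $U$ and $V$ to $\epsilon$-nets $U_0,V_0$ with at most $(3/\epsilon)^n$ points each. This changes $S$ by at most $2\epsilon$. Given the lower bound on $s$, it suffices to find such a rectangle for $M=S+\epsilon$ on $U_0\times V_0$, with $\nu$ supported on $\{M\ge s/2\}$.

In (2.1) we may assume $n_k\ge2$. We may also assume that $\bar a=\sum_{u\in U_0}a_k(u)$ equals $e=(1,0,\dots,0)$. Indeed, if $\bar a$ is interior, apply a cone automorphism to $a_k$ and its inverse transpose to $b_k$. Otherwise $a_k(u)=f(u)\bar a$ with $f\ge0$ and $\sum f=1$, and we use $f(u)e$ and $\langle\bar a,b_k(v)\rangle e$ instead. The first coordinates of $a_k$ and $b_k$ are now at most $1$ and $2|U_0|$.

Apply the spectral factorization [13, (2.5)–(2.7)] to $a_k(u)$ and $b_k(v)$. For unit vectors $p,q$, the inner product of $\frac12(1,p)$ and $\frac12(1,-q)$ is $\|p-q\|^2/8$. Hence

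$$M(u,v)=\sum_{k=1}^{4m}\alpha_k(u)\beta_k(v)\|p_k(u)-q_k(v)\|^2,$$

with unit vectors $p_k,q_k$ and $0\le\alpha_k,\beta_k\le\epsilon^{-C}$.

At each point of the support of $\nu$, some term is at least $s/(8m)\ge\epsilon$. Its three factors then lie in $[\epsilon^C,\epsilon^{-C}]$. So there are an index $k$ and numbers $\alpha,\beta,\rho$, with $\alpha\beta\rho^2\ge s/(128m)$, such that the set $G$ of pairs satisfying

$$\alpha_k\in[\alpha,2\alpha),\qquad\beta_k\in[\beta,2\beta),\qquad\|p_k-q_k\|\in[\rho,2\rho)$$

has $\nu(G)\ge1/(Cm\ell^3)$.

Take a standard Gaussian vector $\omega$ and an independent uniform $\theta\in[0,1)$. Put

$$A=\{u:\alpha_k(u)\ge\alpha,\ \langle\omega,p_k(u)\rangle/\rho+\theta\in[0,\tfrac14]+\mathbb Z\},$$

$$B=\{v:\beta_k(v)\ge\beta,\ \langle\omega,q_k(v)\rangle/\rho+\theta\in[\tfrac12,\tfrac34]+\mathbb Z\}.$$

Each pair in $G$ lies in $A\times B$ with probability at least an absolute constant $c_0$. By a union bound, with probability at least $1-c_0/2$ we have $|\langle\omega,p_k-q_k\rangle|\le C\sqrt\ell\,\|p_k-q_k\|$ on all of $U_0\times V_0$. Some outcome with this property has $\nu(A\times B)\ge c_0\nu(G)/2$. On $A\times B$ we have $|\langle\omega,p_k-q_k\rangle|\ge\rho/4$, and so $M\ge\alpha\beta\rho^2/(C\ell)$. □

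## 3 Separation of Complementary Pairs

A *twist* in $P$ consists of a Nash map $(x,y):\Omega\to Z_P$, on an open set $\Omega\subseteq\Re^d$, and Nash vector fields $X_1,\dots,X_k$ on $\Omega$. We require that each $X_j$ satisfy $X_jx\equiv0$ or $X_jy\equiv0$, and that

$$\langle X_1\cdots X_kx,\ y\rangle\not\equiv0.\tag{3.1}$$

For example, let

$$u=(1,b,c),\qquad v=(ab-c,\,-a,\,1),\tag{3.2}$$

and let $x=uu^T$, $y=vv^T$. These are complementary in $\mathcal S^3$. The field $X=\partial_a$ annihilates $x$, the field $Y=\partial_b+a\partial_c$ annihilates $y$, and $[X,Y]=\partial_c$. Since $\langle\partial_c^2x,y\rangle=2$, some word in $X,Y$ satisfies (3.1). Thus $\mathcal S^3$ has a twist.

Twists are the only obstruction to finite separation, and this holds uniformly in families.

**Proposition 3.1**

(a) *A finitely separated pair has no twist.*

(b) *Let $(P_t)_{t\in T}$ be a semialgebraic family of nested pairs without twists. Then there are a semialgebraic map $W(t,x,y)$ and an integer $q$ such that each $W(t,\cdot,\cdot)$ finitely separates $P_t$, with at most $q$ values when $x$ or $y$ is fixed.*

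**Proof.** (a) Let $(x,y)$ and $X_1,\dots,X_k$ satisfy all the conditions for a twist except possibly (3.1). The map $\omega\mapsto W(x(\omega),y(\omega))$ is smooth on a dense open set. Along an integral curve of $X_j$, one of $x,y$ is constant, so this map takes finitely many values. Hence $X_jW=0$ on the dense open set. Differentiating $Wx=x$ shows that $X_1\cdots X_kx$ is in the range of $W$, and so is orthogonal to $y$. By continuity, (3.1) fails.

(b) We construct $W$ on each semialgebraic subset of $\{(t,x,y):(x,y)\in Z_{P_t}\}$, by induction on its dimension. On a finite set, we project onto $\Re x$. In the inductive step we may split the set into finitely many pieces and discard those of lower dimension.

We may thus assume that the set is parametrized by an injective Nash map $(t,x,y)$ on an open set $\Omega$, and that:

1. the maps $t$, $(t,x)$ and $(t,y)$ have constant rank;
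2. the kernels of the derivatives of $(t,x)$ and $(t,y)$ are spanned by finite sets $\mathcal X$ and $\mathcal Y$ of Nash vector fields;
3. for each $k\le n+1$, the span $H_k(\omega)$ of the vectors $X_1\cdots X_jx(\omega)$, with $0\le j\le k$ and $X_i\in\mathcal X\cup\mathcal Y$, has constant dimension.

For some $k\le n$ we have $H_k=H_{k+1}$. Let $W$ project onto $H_k$, so that $Wx=x$.

Each $X\in\mathcal X\cup\mathcal Y$ maps sections of $H_k$ to sections of $H_k$. Thus $XW=W(XW)$, and by symmetry $XW=W(XW)W$. Differentiating $W^2=W$ shows that the last expression is zero. So $W$ is constant on each component of each fiber of $(t,x)$ and of $(t,y)$. The number of components is uniformly bounded.

Finally, suppose that $Wy\ne0$ at some point. The level set of $t$ through that point is a Nash manifold to which all our fields are tangent. A chart of it gives a twist in $P_t$, a contradiction. □

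## 4 Lower Bounds from Twists

We show that a rectangle avoiding $Z_P$ contains little of a slightly displaced copy of a twist. The argument adapts the smoothing theory of Radon-like operators of Christ, Nagel, Stein and Wainger [8]. The first lemma is standard in that theory.

**Lemma 4.1** *Let $\Phi$ be an analytic map on a connected open subset of a Euclidean space, and suppose it is a submersion at some point. Let $\rho$ be smooth with compact support in that set. There are $C,c>0$ such that*

$$\Big|\int\big(H(\Phi+w)-H(\Phi)\big)\rho\,\Big|\le C\|w\|^c$$

*for all vectors $w$ and all Borel functions $H$ with $|H|\le1$.*

**Proof.** The claim is a bound in total variation, so we may assume $H$ smooth. We may also assume $0<\|w\|\le1$.

The analytic function $J=\det(\Phi'\Phi'^T)$ is not identically zero. By the sublevel estimate for analytic functions, the part of $\operatorname{supp}\rho$ where $J\le2\delta$ has measure at most $C\delta^c$. Up to this error, replace $\rho$ by $\rho_\delta=\rho\,\psi(J/\delta)$, where $\psi$ is a smooth cutoff equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$.

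Let $\tilde w=\Phi'^T(\Phi'\Phi'^T)^{-1}w$. The derivative of $H(\Phi+tw)$ in $t$ equals its derivative along $\tilde w$. Also $|\operatorname{div}(\rho_\delta\tilde w)|\le C\|w\|\delta^{-2}$. Integration by parts gives the total bound $C(\delta^c+\|w\|\delta^{-2})$. Take $\delta=\|w\|^{1/3}$. □

We also use Krener's theorem [16]. Suppose that some smooth vector fields on $\Re^d$ and their iterated brackets span the tangent space at $\omega_0$. Then there are fields $X_{i_1},\dots,X_{i_d}$ among them such that $t\mapsto e^{t_dX_{i_d}}\cdots e^{t_1X_{i_1}}\omega_0$ has rank $d$ at some $t$, and $t$ can be taken arbitrarily small.

**Proposition 4.1** *If $P$ has a twist, then $r_P(\epsilon)\ge\epsilon^{-c}$ for some $c>0$ and all small $\epsilon$.*

**Proof.** Choose $\omega_0$ where the function in (3.1) is nonzero and the Lie algebra generated by the $X_j$ has locally constant rank. By Frobenius' theorem, we may replace $\Omega$ by an analytic chart of the integral manifold through $\omega_0$. The brackets then span every tangent space.

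After moving $\omega_0$ slightly and shrinking $\Omega$ to a ball, $x$ and $y$ are nonzero and have constant rank. Thus $x=\xi\circ u$ and $y=\eta\circ v$, where $u,v$ are analytic submersions onto bounded open sets and $\xi,\eta$ are analytic immersions. Each $X_j$ annihilates $u$ or $v$.

Let $\chi\ge0$ be smooth, with $\chi(\omega_0)>0$ and with small support. Define a bounded operator $T$ between $L^2$ spaces by

$$\langle Th,g\rangle=\int h(u(\omega))\,g(v(\omega))\,\chi(\omega)\,d\omega.$$

Let $0\le f\le1$ be a Borel function vanishing outside $u(\Omega)$, and let $h=f(\cdot+w)-f$. We claim that

$$\|Th\|_2\le C\|w\|^c,\tag{4.1}$$

with constants independent of $f$ and $w$.

Put $k=\dim\Omega+1$. Let $\Gamma$ be the set of chains $(\omega_1,\dots,\omega_{2k})$ with

$$v(\omega_1)=v(\omega_2),\quad u(\omega_2)=u(\omega_3),\quad\dots,\quad v(\omega_{2k-1})=v(\omega_{2k}).$$

It is an analytic manifold, because $u$ and $v$ are submersions. By the coarea formula,

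$$\langle h,(T^*T)^kh\rangle=\int_\Gamma h(u(\omega_1))\,h(u(\omega_{2k}))\prod_j\chi(\omega_j)\,d\mu\tag{4.2}$$

for a smooth density $\mu$. If the support of $\chi$ is small, the integrand is supported in one connected chart around the constant chain at $\omega_0$.

A composition of $\dim\Omega$ flows of the $X_j$ gives a chain, once trivial steps are inserted. Varying the initial point and the flow times, we see from Krener's theorem that $\Phi=(u(\omega_1),u(\omega_{2k}))$ is a submersion somewhere in this chart. Lemma 4.1, applied to $H=f\otimes h$ and the shift $(w,0)$, bounds (4.2) by $C\|w\|^c$. The spectral theorem gives

$$\|Th\|_2^{2k}\le\langle h,(T^*T)^kh\rangle\,\|h\|_2^{2k-2},$$

and (4.1) follows.

By (3.1), there is a direction $w_0$ for which the nonnegative analytic function $\langle\xi(u(\omega)+tw_0),y(\omega)\rangle$ is not identically zero near $(\omega_0,0)$. Write it as $t^p\varphi(\omega,t)$ with $\varphi(\cdot,0)\not\equiv0$; here $p\ge1$. Fix a closed ball $\Omega_0$ on which $\chi>0$ and $\varphi(\cdot,0)>0$.

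Let $\nu_t$ be the law of the pair $(\xi(u(\omega)+tw_0),\,y(\omega))$, with both vectors normalized and $\omega$ uniform on $\Omega_0$. For small $t>0$, it is supported on $\{S\ge c_1t^p\}$.

Suppose $S>0$ on a Borel rectangle $A\times B$. Put $f=1_A(\xi/\|\xi\|)$ and $g=1_B(\eta/\|\eta\|)$. Since $\langle x,y\rangle\equiv0$, we have $\langle Tf,g\rangle=0$. So (4.1) gives

$$\nu_t(A\times B)\le C\,\langle T(f(\cdot+tw_0)-f),\,g\rangle\le Ct^c.$$

Choose $t$ with $c_1t^p=\sqrt\epsilon$, and apply Lemma 2.2 with $s=\sqrt\epsilon$. Either its hypothesis fails, so that $Cm\ell>\epsilon^{-1/2}$, or $Cm\ell^3\ge t^{-c}$. In both cases $m$ is at least a fixed power of $1/\epsilon$. □

**Proof of Theorem 1.1(b).** By Proposition 3.1(b), some limit $Q=(L,L')$ has a twist. The function

$$R\mapsto\inf\{d(gK,L)+d(gK',L'):\ \|g\|\|g^{-1}\|\le R\}$$

is semialgebraic and tends to zero, so it decays at least like a power of $R$. Hence there is an $a>0$ such that, for each small $\epsilon$, some $g$ with $\|g\|\|g^{-1}\|\le\epsilon^{-a}$ makes both distances at most $\epsilon$.

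If $\mathcal C$ satisfies (1.2) for $P$ with accuracy $\epsilon^{a+1}$, then

$$\big((\|g^{-1}\|\,g\,\mathcal C)\cap\mathbb B\big)+\epsilon\mathbb B$$

satisfies it for $Q$ with accuracy $3\epsilon$. Thus $m_Q(3\epsilon)\le m_P(\epsilon^{a+1})+2$. Proposition 4.1 and Lemma 2.1 complete the proof. □

One could try to model the complementarity condition over $K$ directly, without modeling $K$. Consider a system

$$F(x,y,z,z',\zeta)=0,\qquad z,z'\in\mathcal K,\qquad\langle z,z'\rangle=0,\tag{4.3}$$

with $F$ affine. Call it *monotone* if $\langle\Delta z,\Delta z'\rangle\ge\langle\Delta x,\Delta y\rangle$ for the difference of any two zeros of $F$. This ensures that substituting (4.3) into a monotone problem preserves the monotonicity condition (6.3) of [13].

**Corollary 4.1** *Suppose some limit of $P=(K,K)$ is not finitely separated. Let (4.3) be monotone, and suppose each point of $Z_P\cap(\mathbb B\times\mathbb B)$ is within $\epsilon$ of the $(x,y)$-part of a solution. Then $m\ge\epsilon^{-c}$ for small $\epsilon$, where $c>0$ depends only on $K$.*

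**Proof.** For $x\in U$ choose a solution $w_1$ near $(x,0)$, and for $y\in V$ a solution $w_2$ near $(0,y)$. The form $\langle\Delta z,\Delta z'\rangle-\langle\Delta x,\Delta y\rangle$ is positive semidefinite on differences of zeros of $F$. So, for some linear map $H$,

$$-\langle x_1-x_2,y_1-y_2\rangle=\|Hw_1-Hw_2\|^2+\langle z_1,z_2'\rangle+\langle z_1',z_2\rangle.$$

The right side has $\operatorname{soc}\le2m+1$, because $2\|p-q\|^2$ is the inner product of the SOC vectors

$$(1+\|p\|^2,\,1-\|p\|^2,\,2p)\quad\text{and}\quad(1+\|q\|^2,\,\|q\|^2-1,\,-2q).$$

Expanding the left side shows that it differs from $S$ by a kernel with $\gamma\le8\epsilon$. By (2.2), $r_P(8\epsilon)\le2m+2$. Now apply Lemma 2.1 and Theorem 1.1(b). □

## 5 Covering the Nearly Complementary Pairs

In this section we assume that every limit of $P$ is finitely separated. We first deduce an approximate form of separation that is uniform over all linear images of $P$.

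We use the following result [9, 10]. Let $O\supseteq\Re$ be a convex subring of a real closed field $R$, with maximal ideal $\mathfrak m$. Then $O=\mathbf k\oplus\mathfrak m$ for a real closed subfield $\mathbf k\supseteq\Re$. Moreover, if $\operatorname{st}:O\to\mathbf k$ is the projection and $X\subseteq R^n$ is semialgebraic, then $\operatorname{st}(X\cap O^n)$ is semialgebraic over $\mathbf k$.

**Lemma 5.1** *There is an integer $q\ge2$ such that, for every invertible $g$ and $0<\eta<1/q$, there are matrix-valued functions $W_i,W_i'$ $(1\le i\le q)$ with the following property. If $x\in gK$ and $y\in(gK')^*$ are unit vectors with $\langle x,y\rangle\le\eta$, then some $i$ and some orthogonal projector $W$ satisfy*

$$\max\{\|W-W_i(x)\|,\ \|W-W_i'(y)\|,\ \|x-Wx\|,\ \|Wy\|\}\le\eta^{1/q}.\tag{5.1}$$

**Proof.** Suppose each $q$ has a counterexample $(g_q,\eta_q)$. Let $(g,\eta)$ be the class of this sequence in a nonprincipal ultrapower $R$ of $\Re$. Then $\eta$ is a positive infinitesimal. Take

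$$O=\{r:|r|\le\eta^{-1/j}\text{ for all }j\in\mathbb N\},\qquad\mathfrak m=\{r:|r|\le\eta^{1/j}\text{ for some }j\in\mathbb N\}.$$

Let $L,L'\subseteq\mathbf k^n$ be the closures of $\operatorname{st}(gK\cap O^n)$ and $\operatorname{st}(gK'\cap O^n)$. They are nested closed convex semialgebraic cones over $\mathbf k$.

We check that $(L,L')$ is a limit of $P$ over $\mathbf k$. Let $L_R$ be the extension of $L$ to $R$. Since $L$ is closed, $\operatorname{st}$ maps $L_R\cap\mathbb B$ into $L\cap\mathbb B$. Also, $\operatorname{st}(gK\cap\mathbb B)$ is dense in $L\cap\mathbb B$. The same holds for $L'$. Hence $d(gK,L_R)+d(gK',L'_R)<\delta$ for every positive $\delta\in\mathbf k$. By transfer, for each such $\delta$ there is a matrix over $\mathbf k$ with the same property.

Fix formulas defining $L,L'$, with a tuple $t^*$ of parameters from $\mathbf k$. The real parameters $t$ for which these formulas define a limit of $P$ form a semialgebraic set $T$. We have just shown that $t^*$ belongs to the extension of $T$ to $\mathbf k$. By both parts of Proposition 3.1, the family indexed by $T$ has one semialgebraic separating map with a uniform bound on the number of values. This statement transfers to $\mathbf k$. So $(L,L')$ has such a map $W$.

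List the values of $W$ for fixed $x$ in lexicographic order, and likewise for fixed $y$. This gives finitely many semialgebraic functions of $x$ and of $y$. Restrict them to cells on which they are continuous. Each cell is a semialgebraic retract of an open set, so each restriction extends continuously to an open set. Extend it by zero elsewhere, and then to $R$. On points whose standard part lies in the cell, the extension commutes with $\operatorname{st}$. Let $(W_i,W_i')$ run over all pairs consisting of one such function of $x$ and one of $y$.

Now let $x\in gK$ and $y\in(gK')^*$ be unit vectors over $R$ with $\langle x,y\rangle\le\eta$. Their standard parts are complementary for $(L,L')$. With the projector $W(\operatorname{st}x,\operatorname{st}y)$ and a suitable $i$, the left side of (5.1) is in $\mathfrak m$.

The minimum of that left side over $i$ and $W$ is a bounded semialgebraic function of $(x,y)$, so it has a supremum in $R$. Some value is at least half the supremum, so the supremum is also in $\mathfrak m$. It is therefore at most $\eta^{1/j}$ for one $j$. By Łoś's theorem, the conclusion holds for infinitely many $(g_q,\eta_q)$, with a fixed number of functions and the fixed exponent $1/j$. For large $q$ this is a contradiction. □

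The exponent $1/q$ may be small. Because the lemma is uniform in $g$, repeated magnification brings it close to $1$.

**Proposition 5.1** *There is an integer $q_0$ such that, for every integer $J\ge2$ and every $\eta\in(0,1]$, there are blocky sets $E_i\subseteq U\times V$ with*

$$\{S\le\eta\}\ \subseteq\ \bigcup_{i=1}^{J^{q_0}}E_i\ \subseteq\ \{S\le J^{q_0}\eta^{1-1/J}\}.\tag{5.2}$$

**Proof.** We work with all the pairs $(gK,gK')$ at once. Put $\theta=1/q$, $\rho=\eta^\theta$, $q_1=q2^{n^2}$ and $C_0=6n+3$.

We first cover $\{S\le\eta\}$ by $q_1$ blocky sets, each block of which has a projector $W$ with

$$\|x-Wx\|\le C_0\rho,\qquad\|Wy\|\le C_0\rho\qquad\text{on the block}.\tag{5.3}$$

If $\eta\ge1/q$, then $\rho\ge1/2$ and a single block suffices. Otherwise use Lemma 5.1. When (5.1) holds, the entries of $W_i(x)$ and $W_i'(y)$ differ by at most $2\rho$. So the two matrices share a cell in one of the $2^{n^2}$ grids obtained from the grid of mesh $6\rho$ by shifting each coordinate by $0$ or $3\rho$. For each $i$ and each grid, take the blocks

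$$\{x:W_i(x)\in Q,\ \|x-W_i(x)x\|\le2\rho\}\times\{y:W_i'(y)\in Q,\ \|W_i'(y)y\|\le2\rho\},$$

where $Q$ ranges over the cells lying within $\rho$ of a projector. That projector satisfies (5.3).

Let $C_1=(1+C_0)^2$. We show by induction on $k$ that, for all $g$ and $\eta$, the set $\{S\le\eta\}$ is covered by $q_1^k$ blocky sets on which

$$S\le C_1^k\,\eta^{1-(1-\theta)^k}.$$

For $k=0$, take $U\times V$. For the inductive step, consider a block satisfying (5.3), and put

$$h=W+\rho^{-1}(I-W),\qquad\tilde x=hx,\qquad\tilde y=\rho^{-1}h^{-1}y.$$

Then $\tilde x\in hgK$ and $\tilde y\in(hgK')^*$. Both have norm in $[1,1+C_0]$, and $\langle\tilde x,\tilde y\rangle=\langle x,y\rangle/\rho$.

Apply the inductive hypothesis to $hg$ and $\eta^{1-\theta}$, and pull the resulting sets back to the block. They cover its intersection with $\{S\le\eta\}$, and on them

$$S\le C_1\rho\cdot C_1^k\eta^{(1-\theta)(1-(1-\theta)^k)}=C_1^{k+1}\eta^{1-(1-\theta)^{k+1}}.$$

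Choosing one blocky subset in each block of a blocky set gives a blocky set. So $q_1^{k+1}$ sets suffice, and the induction is complete.

Finally, take $k=O(\ln J)$ with $(1-\theta)^k\le1/J$. □

## 6 Construction of SOC Approximations

Property (5.2) describes $S$ only up to large factors, whereas Lemma 2.1 requires an exact factorization of $S+\epsilon$. We first treat a single blocky set. Labels are compared by polynomial fingerprinting, as in the usual protocol for equality [17]. We fingerprint the parts of a label separately, so that (2.2) can cancel the errors exactly.

**Lemma 6.1** *Let $U,V$ be nonempty sets with at most $N-2$ elements each, let $E\subseteq U\times V$ be blocky, and let $0<\kappa\le1$. Let $G$ be a kernel of rank at most $r$ with $0\le G\le1$ on $E$. Then, with $\Lambda=\ln(2\kappa^{-1}\ln N)$,*

$$\ln\operatorname{soc}(\kappa+1_EG)\le C_r\big(\Lambda+\sqrt{\Lambda\ln N}\big).$$

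**Proof.** Choose a prime $Q$ between $8\kappa^{-1}\ln N$ and twice that number. Put $T=\lceil\sqrt{\ln N/\ln Q}\,\rceil$, so that $T^2/Q\le\kappa/2$. The set $E$ needs at most $N\le Q^{T^2}$ labels. Encode each label as a $T$-tuple of polynomials of degree less than $T$ over the field with $Q$ elements.

Let $H_l(u,v)$ be the fraction of points at which the $l$th polynomials of $u$ and $v$ agree. It is an average of indicators of blocky sets, so $\gamma(H_l)\le1$. It is also a nonnegative combination of $Q^2$ indicators of rectangles. Thus $H=H_1\cdots H_T$ has $\operatorname{soc}(H)\le Q^{2T}$.

Let $D_l$ be the set of pairs whose labels first differ in the $l$th polynomial. Then $H=1_E+\sum_l1_{D_l}H$, that is,

$$\frac{T^2}{Q}+1_E=H+\sum_{l=1}^T\Big(\frac TQ-1_{D_l}H\Big).$$

Partition $U\times V$ into $Q^{2T}$ rectangles by fixing the $l$th polynomials. Where they are equal, $1_{D_l}H=0$. Where they differ, $H_l$ is a constant at most $T/Q$, and the remaining factors of $1_{D_l}H$ have $\gamma\le1$. By (2.2), the $l$th summand has $\operatorname{soc}\le Q^{2T}$. Hence

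$$\operatorname{soc}(\kappa/2+t1_E)\le(T+1)Q^{2T}+1\qquad\forall t\in[0,1].\tag{6.1}$$

On each block of $E$, choose a basis of the rows of $G$ with maximal volume. By Cramer's rule, every row in the block is a combination of these rows with coefficients in $[-1,1]$. Distinct blocks have disjoint sides. So there are maps $a,b$ into $[-1,1]^r$ with $G=\langle a(u),b(v)\rangle$ on $E$.

Partition $U\times V$ into at most $(9r/\kappa)^{2r}$ rectangles, on each of which every coordinate of $a$ and $b$ varies by at most $\kappa/(4r)$. On a rectangle missing $E$, our kernel is the constant $\kappa$. On one containing a point $(u_0,v_0)\in E$, put $t=G(u_0,v_0)$. There

$$\langle a,b\rangle-t=\langle a-a(u_0),b\rangle+\langle a(u_0),b-b(v_0)\rangle$$

has $\gamma\le\kappa/2$. Apply (6.1) and (2.2) to the two brackets in

$$\kappa+1_EG=\big[\kappa/2+t1_E\big]+\big[\kappa/2+1_E(\langle a,b\rangle-t)\big].$$

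Since $Q^{2T}\le Q^2\exp(2\sqrt{\ln N\ln Q})$, summing over the rectangles gives the bound. □

The added constant $\kappa$ must be paid for out of $S+\epsilon$. The next proof confines each such constant to a region where $S+\epsilon$ is large enough.

**Proposition 6.1** *Let $U,V$ be subsets of $\mathbb B\subseteq\Re^n$ on which $S(x,y)=\langle x,y\rangle$ is nonnegative. Suppose (5.2) holds for some $q_0$ and all $J,\eta$. Then $\operatorname{soc}(S+\epsilon)\le\exp(\ell^{1-c})$ for some $c>0$ and all small $\epsilon$.*

**Proof.** Rounding $U,V$ to $\epsilon$-nets changes $S$ by a kernel with $\gamma\le2\epsilon$. By (2.2), a factorization of $S+\epsilon$ on the nets gives one of $S+3\epsilon$ everywhere, with one more cone. So we may assume $|U|,|V|\le N-2$, where $\ln N=O(\ell)$.

Put $\bar S=S+\epsilon$ and $J=\lceil\ell^{c_0}\rceil$, where the small constant $c_0>0$ is chosen at the end.

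For $j=0,\dots,J-1$, list the sets given by (5.2) for $\eta_j=\epsilon^{1-j/J}$. For $j=J$, list $U\times V$ and put $\eta_J=1$. Give each set at level $j$ the weight $\epsilon^{-2/J}\eta_j$. We obtain blocky sets $E_1,\dots,E_M$ with weights $s_1\le\dots\le s_M$, where $M=J^{q_0+1}+1$. For small $\epsilon$ we have $\epsilon^{-1/J}\ge J^{q_0}+1$. So, with $\lambda=\epsilon^{3/J}$,

$$\bar S\le s_i\ \text{ on }E_i,\qquad\bar S\ge\lambda s_i\ \text{ outside }E_1\cup\dots\cup E_{i-1}.\tag{6.2}$$

Write the labels of each $E_j$ with $D=MJ$ digits in base $\lceil N^{1/D}\rceil$. A *pattern* is a tuple $\pi=(i;b_1,\dots,b_{i-1})$ with $1\le i\le M$ and $1\le b_j\le D$. There are at most $MD^M$ patterns. To each we attach two sets:

- $R_\pi$ consists of the pairs for which, for every $j<i$, the labels of $E_j$ differ in digit $b_j$;
- $F_\pi$ consists of the pairs in $E_i$ for which, for every $j<i$, the labels of $E_j$ agree before digit $b_j$.

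The set $F_\pi$ is blocky. The set $R_\pi$ misses $E_1\cup\dots\cup E_{i-1}$, has $\gamma(1_{R_\pi})\le2^M$, and is a disjoint union of at most $4^MN^{2/J}$ rectangles. The sets $R_\pi\cap F_\pi$ partition $U\times V$: the index $i$ records the first set containing the pair, and $b_j$ records the first differing digit.

Put $h(\pi)=iMD-\sum_jb_j$, so that $1\le h(\pi)\le M^2D$. Write $\pi'\prec\pi$ if $i'\le i$ and $h(\pi')<h(\pi)$. We claim that

$$R_{\pi'}\cap R_\pi\cap F_\pi\ne\emptyset\quad\Longrightarrow\quad\pi'=\pi\ \text{ or }\ \pi'\prec\pi.\tag{6.3}$$

A point of this intersection lies in $E_i$, so $i'\le i$. If $i'<i$, then $h(\pi')\le(i-1)MD<h(\pi)$. If $i'=i$, then $b_j'\ge b_j$ for all $j$, because $b_j$ is the first differing digit. This proves (6.3).

Let $\Gamma=2^{M+1}MD^M$, and define

$$\sigma_\pi=\lambda s_i\Gamma^{h(\pi)-M^2D},\qquad G_\pi=\sum_{\pi'\prec\pi}\sigma_{\pi'}1_{R_{\pi'}}.$$

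Then $\sigma_\pi\le\lambda s_i$. Also $\sigma_{\pi'}\le\sigma_\pi/\Gamma$ whenever $\pi'\prec\pi$, so $\gamma(G_\pi)\le\sigma_\pi/2$. We have the identity

$$\bar S=\sum_\pi1_{R_\pi}\Big[\frac{\sigma_\pi}2+1_{F_\pi}(\bar S-\sigma_\pi)\Big]+\sum_\pi1_{R_\pi}\Big[\frac{\sigma_\pi}2-1_{F_\pi}G_\pi\Big].\tag{6.4}$$

To check it, take a point of $R_\pi\cap F_\pi$. By (6.3), the constant terms add up to $\sigma_\pi+G_\pi$ there. The other terms add up to $\bar S-\sigma_\pi-G_\pi$.

Now fix a rectangle of $R_\pi$. On it, the second bracket in (6.4) needs one cone, by (2.2). By (6.2), Lemma 6.1 applies to the first bracket divided by $s_i$, with

$$G=(\bar S-\sigma_\pi)/s_i,\qquad r=n+1,\qquad\kappa=\sigma_\pi/(2s_i).$$

Here $\ln(1/\kappa)\le3\ell/J+J^C$, where $C$ depends only on $q_0$. Summing over rectangles and patterns gives

$$\ln\operatorname{soc}(\bar S)=O\big(\ell/\sqrt J+J^C\sqrt{\ell\ln\ell}\big).$$

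For small enough $c_0$, this is $O(\ell^{1-c_0/2})$. □

Theorem 1.1(a) follows from Propositions 5.1 and 6.1 and Lemma 2.1.

## 7 An Example of Intermediate Growth

For $p=(a,b,c)\in[0,1]^2\times[0,2]$, take $u,v$ as in (3.2) and put

$$x(p)=(uu^T,vv^T),\qquad y(p)=(vv^T,uu^T).$$

These are vectors in $\Re^{12}$ with norms between $1$ and $9$. Their inner product is

$$S_0(p,p')=\langle x(p),y(p')\rangle=\big(c-c'-a(b-b')\big)^2+\big(c-c'-a'(b-b')\big)^2.\tag{7.1}$$

Let $K$ be the convex cone generated by the $x(p)$, and let $K'$ be the dual of the convex cone generated by the $y(p)$. Each generating set is compact and has a coordinate equal to $1$, so the generated cones are closed. By (7.1), $P=(K,K')$ is a nested pair. Theorem 1.2 follows from Lemma 2.1 and the next two propositions.

**Proposition 7.1** *For some $c>0$ and all small $\epsilon$, $r_P(\epsilon)\le\exp(\ell^{1-c})$.*

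**Proof.** Suppose $S_0(p,p')\le\eta\le1$, and put $\mu=\eta^{1/(2J)}$. Then

$$|c-c'-a(b-b')|\le\mu^J,\qquad|a-a'|\,|b-b'|\le2\mu^J.$$

Take the largest $i\in\{0,\dots,J\}$ with $|a-a'|\le\mu^i$. Then $|b-b'|\le2\mu^{J-1-i}$.

We use two grids, shifted by half a mesh, for each of three comparisons. The numbers $a,a'$ share an interval of length $3\mu^i$; call its left endpoint $\bar a$. The numbers $b,b'$ share an interval of length $6\mu^{J-1-i}$. The numbers $c-\bar ab$ and $c'-\bar ab'$ differ by at most $7\mu^{J-1}$, so they share an interval of length $21\mu^{J-1}$.

These conditions define $8(J+1)$ blocky sets covering $\{S_0\le\eta\}$. On each of them $S_0\le2\cdot39^2\,\eta^{1-1/J}$. So (5.2) holds for the generators, once they are scaled into $\mathbb B$. Proposition 6.1 then bounds $\operatorname{soc}(S_0+\epsilon)$.

A unit vector $x\in K$ is a nonnegative combination of generators with total weight $w(x)\le1$. Likewise, a unit vector $y\in(K')^*$ has total weight $w'(y)\le1$. Taking these combinations in (2.1) factors $S+\epsilon w(x)w'(y)$. By (2.2), adding $\epsilon-\epsilon ww'$ costs one more cone. □

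For the lower bound we use the chain rule for entropy, a tool used for extended formulations in [6]. It locates a scale at which a large set is almost invariant under two noncommuting motions.

**Proposition 7.2** *For some $c>0$ and all small $\epsilon$, $r_P(\epsilon)\ge\exp(c\sqrt\ell)$.*

**Proof.** Let $m=r_P(\epsilon)$, $k=\lceil C_1\sqrt{m\ell}\,\rceil$ and $Q=16k$, where $C_1$ is a large constant. Let $T$ be the largest integer with $\tau=Q^{-T-1}\ge\sqrt\epsilon$. We show that $T\le C\ln(m\ell)$. Since $T+2>\ell/(2\ln Q)$, this gives $\ell\le C\ln^2(m\ell)$, as required. We may assume $T\ge1$.

Put $h=(0,0,k^2\tau)$. Apply Lemma 2.2 to the law of the normalized pair $(x(p),y(p+h))$, with $p$ uniform on $[0,1)^3$ and $s=2k^4\tau^2/81$. For large $C_1$, we get a Borel set $X\subseteq[0,1)^3$ of volume at least $e^{-D}$, where $D=\ln(Cm\ell^3)$, such that

$$S_0(p,p'+h)>32k^2\tau^2\qquad\forall p,p'\in X.\tag{7.2}$$

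Now let $p$ be uniform on $X$, and let $a_i,b_j$ be the digits of $a,b$ in base $Q$. With $H$ denoting entropy, put

$$\alpha_i=\ln Q-H(a_i\mid a_{<i},b,c),\qquad\beta_j=\ln Q-H(b_j\mid b_{<j},a,c-ab).$$

These numbers are nonnegative. The chain rule for relative entropy, taken with respect to the uniform law on the cube, gives $\sum_{i\le T}\alpha_i\le D$. The map $p\mapsto(a,b,c-ab)$ preserves volume and takes values in a box of volume $2$. So likewise $\sum_{j\le T}\beta_j\le D+\ln2$.

Suppose $T>1000(2D+1)$. Then there are $i,j\ge1$ with $i+j=T+1$ and $\alpha_i,\beta_j\le10^{-3}$. By Pinsker's inequality, the conditional law of $a_i$ is on average within $1/40$ of uniform in total variation. Shifting a uniform digit by $k$ changes its law by $1/16$.

We can therefore couple two copies of $p$ so that they have the same $(a_{<i},b,c)$, and the digit $a_i$ increases by exactly $k$ with probability at least $1-2/40-1/16>7/8$. A second coupling preserves $(b_{<j},a,c-ab)$ and increases $b_j$ by $k$ with the same probability bound.

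Apply in turn the first coupling, the second, the reverse of the first, and the reverse of the second. Every intermediate point is uniform on $X$, so all four steps succeed with positive probability. We obtain $p^{(0)},\dots,p^{(4)}\in X$ with

$$|a^{(4)}-a^{(0)}|<Q^{-i},\qquad|a^{(1)}-a^{(4)}-kQ^{-i}|<Q^{-i},$$

$$|b^{(4)}-b^{(0)}|<Q^{-j},\qquad|b^{(2)}-b^{(0)}-kQ^{-j}|<Q^{-j}.$$

The quantities preserved at the four steps give

$$c^{(4)}-c^{(0)}-a^{(4)}\big(b^{(4)}-b^{(0)}\big)=\big(a^{(1)}-a^{(4)}\big)\big(b^{(2)}-b^{(0)}\big).$$

The right side is within $(2k+1)\tau$ of $k^2\tau$. Replacing $a^{(4)}$ by $a^{(0)}$ on the left changes it by at most $\tau$. By (7.1),

$$S_0(p^{(4)},p^{(0)}+h)\le2(4k\tau)^2,$$

which contradicts (7.2). Hence $T\le1000(2D+1)$. □
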